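# Adversarial Emulator Filters and the Ensemble Size of Nonlinear Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters are consistent, but in high dimensions they need exponentially many members, and transform filters trained on their weights inherit this cost. We ask how many runs of the forecast model the best possible method needs when the model is a Lipschitz black box with additive Gaussian noise. The answer is governed by the number $K$ of smooth modes of the climatology, that is, of the law of a free run. In dimension $d$, an adversarially trained emulator reproduces the entire Bayesian filter to total variation error $\varepsilon$ over $T$ cycles from $K\exp(O(\log^4(dT/\varepsilon)))$ runs per cycle. We assume no locality, filter stability or weak nonlinearity, and the dynamics may be chaotic. Conversely, every adaptive method needs order $K/d^2$ runs in the worst case. If the climatology is close to a Lipschitz image of a Gaussian, a polynomial ensemble gives nearly optimal time-averaged error in the observed field over all horizons. For general models with Lipschitz constant $L_0>1$, the curse of dimensionality sets in after about $\log d/(2\log L_0)$ cycles. All bounds count model runs, not arithmetic operations.

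## 1 Introduction

In geophysical data assimilation, the forecast model is usually the most expensive part of the system. Each ensemble member costs one model run per cycle, so the ensemble size largely decides whether a filter can be used.

The particle filter (PF; Gordon et al., 1993) converges to the Bayesian filter, but its weights collapse unless the ensemble is exponentially large (Snyder et al., 2008), even with the optimal proposal (Snyder et al., 2015). The ensemble Kalman filter (EnKF; Evensen, 1994) works with small ensembles but is inconsistent for nonlinear models.

The adversarial transform particle filter (ATPF) of Gong et al. (2025) aims at the advantages of both. It trains a map on the forecast particles against posterior expectations of test functions. These expectations come from importance sampling, so its error bound contains the $\chi^2$ divergence between posterior and prior. For a standard Gaussian state observed in unit noise,
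$$1+\chi^2=(2/\sqrt3)^d e^{|y|^2/6}.$$
Its authors leave the high-dimensional case open.

Known ways around this barrier use additional structure. Block PFs rely on spatial locality and decay of correlations (Rebeschini and van Handel, 2015). Recent time-uniform results concern localized EnKFs (Cheng et al., 2026) or tracking of the signal with an accurate surrogate (Sanz-Alonso and Waniorek, 2025). Jorgensen et al. (2026) compare transport filters with their mean-field limits. Filtering with generative emulators is already done in practice (Savary et al., 2026), and Hosseini and Huang (2026) bound the effect of a given prior error in static problems. To our knowledge, it has not been determined how many model runs are needed to recover the Bayesian filter of an unstructured nonlinear model.

We introduce the adversarial emulator filter (AEF) and obtain four results.

1. Up to a quasi-polynomial factor, one model run per smooth mode of the climatology suffices to recover the whole posterior in total variation (Theorem 1).
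2. If the climatology is near a $\sqrt V$-Lipschitz image of a Gaussian, $d^{O(V)}$ members give any fixed per-coordinate accuracy in the observed field, uniformly in the horizon. The benchmark is the Bayesian filter with slightly inflated observation noise (Theorem 2).
3. No adaptive method improves the linear dependence on the number of modes, and the exponent $V$ is optimal up to a factor $\log V$ (Theorem 3).
4. With no assumption on the climatology, we locate the horizon at which the required ensemble becomes exponential (Corollary 1).

Two obstacles arise. First, the forecast map cannot be learned cheaply to an error below the noise: truncation at polynomial degree $k$ can leave a squared error of order $d/k$. Second, under chaos a whole trajectory depends on the noise with a Lipschitz constant exponential in $T$. We avoid both by cutting each cycle inside the evolution noise and matching the resulting transition kernels in distribution. A trimming step keeps errors from compounding.

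Several tools come from learning theory. Bizeul and Klartag (2025) showed that Lipschitz functions of a Gaussian can be learned to fixed accuracy from polynomially many samples. Gatmiry et al. (2024) learn Gaussian mixtures through polynomial approximation of denoisers. Dimension-free polynomial approximation along a noising process appears in Chandrasekaran et al. (2026) and Bizeul (2027). Lemmas 1 and 2 below belong to this circle of ideas, and we claim no priority for their static consequences. Our critics are those of Yatracos (1985), and trimming resembles the known-state construction of Kearns and Singh (2002).

Section 2 sets up the problem and Section 3 describes the method. Section 4 states the results, Section 5 applies them to examples, and Section 6 discusses their limits. Appendix A contains the proofs.

## 2 State-Space Models and Ensemble Methods

### 2.1 State-Space Models

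We consider
$$
X_t=S_t+\eta_t\quad(t\ge0),\qquad S_t=\mathcal M_t(X_{t-1}),\qquad Y_t=\mathcal H_t(X_t)+\zeta_t\quad(t\ge1),\tag{1}
$$
with $X_t\in\mathbb R^d$, $Y_t\in\mathbb R^p$ and $p\le d$. The noises $\eta_t,\zeta_t$ are standard Gaussian, mutually independent and independent of $S_0$. Other nondegenerate covariances reduce to this case by a linear change of variables. For convenience we set $\mathcal H_0=0$ and $Y_0=\zeta_0$.

The filter is $Q_t=\mathrm{Law}(X_t\mid Y_{1:t})$. The *climatology* is the unconditioned law $\mu_t=\mathrm{Law}(S_t)$.

We write $\gamma_n$ for the standard Gaussian law on $\mathbb R^n$, and $Z$ for a standard Gaussian vector independent of everything else. Norms of tensors are Euclidean, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The letters $c,C$ denote positive absolute constants.

### 2.2 Black-Box Filters

A *black-box filter with ensemble size $N$* knows $\mu_0$, the maps $\mathcal H_t$ and the constants in our assumptions. It may evaluate each $\mathcal M_t$ at no more than $N$ points. These points may depend on the observations so far, on earlier answers and on private randomness. All other computation is unrestricted. The PF, the EnKF and the sequentially trained ATPF are of this form.

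### 2.3 Smooth Modes

**Definition 1 (Mode count).** For a probability measure $\mu$ and $\lambda>0$, let $\mathcal N(\mu,\lambda)$ be the least dimension of a subspace $E\subset L^2(\mu)$ such that
$$
\inf_{e\in E}\|f-e\|_{L^2(\mu)}^2\le\frac1\lambda\int|\nabla f|^2\,d\mu
$$
for every bounded Lipschitz $f$. Here $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$.

For a smooth positive density with discrete spectrum, this is the number of eigenvalues of $-\Delta-\nabla\log\mu\cdot\nabla$ below $\lambda$. It is nondecreasing in $\lambda$, and it is at most $K$ for a measure on $K$ points. It describes the shape of $\mu$ and places no condition on temporal mixing.

**Proposition 1 (Basic bounds).**

(a) For a finite mixture, $\mathcal N(\sum_iw_i\mu_i,\lambda)\le\sum_i\mathcal N(\mu_i,\lambda)$.

(b) If $\Phi$ is $\sqrt V$-Lipschitz, then $\mathcal N(\Phi_\#\mu,\lambda)\le\mathcal N(\mu,V\lambda)$.

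(c) $\mathcal N(\gamma_n,\lambda)\le(n+1)^\lambda$.

Part (b) is a form of the contraction principle of Milman (2018).

## 3 Adversarial Emulator Filter

Fix $L\ge1$ and $R\ge2$. Let $\mathcal L$ be the set of $L$-Lipschitz maps $G:\mathbb R^d\to\mathbb R^d$ with $|G(0)|\le2LR$.

### 3.1 Splitting the Evolution Noise

For $s\in(0,1/2]$, write $\eta_t=\sqrt{1-s}\,\eta_t'+\sqrt s\,\eta_t''$ with independent standard Gaussians. Put
$$A_t=S_t+\sqrt{1-s}\,\eta_t',\qquad\bar\mu_t=\mathrm{Law}(A_t).$$
For $G\in\mathcal L$, let $\mathsf P_t^G(a)$ be the law of
$$
\big(\mathcal H_t(x)+\zeta,\;G(x)+\sqrt{1-s}\,\eta'\big),\qquad x=a+\sqrt s\,\eta''.\tag{2}
$$
Given $A_{0:t}$ and $Y_{0:t-1}$, the pair $(Y_t,A_{t+1})$ has law $\mathsf P_t^{\mathcal M_{t+1}}(A_t)$. Sampling from this kernel costs one model run. The kernel has noise on both sides of $G$, which hides the fine structure of $G$.

For a sub-probability measure $\nu$ with total mass $|\nu|$, define
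$$
D_{t,\nu}(G,G')=\int\mathrm{TV}\big(\mathsf P_t^G(a),\mathsf P_t^{G'}(a)\big)\,\nu(da).
$$
Fix $B\ge1$ and $\varepsilon_1>0$. Call $\nu$ *learnable at time $t$* if $\mathcal L$ has an $\varepsilon_1$-net $\mathcal G\subset\mathcal L$ for $D_{t,\nu}$ with $\log|\mathcal G|\le B$. This property does not involve the unknown model. Any nonnegative measure below a learnable one is learnable.

### 3.2 Adversarial Training

**Algorithm 1 (AEF).** Set $\nu_0=\bar\mu_0$. For $t=0,\dots,T-1$:

1. *Trim.* Choose a learnable $\nu_t'\le\nu_t$ whose mass is within $\varepsilon_1$ of the supremum, together with its net $\mathcal G$.
2. *Run the model.* Let $P^G=(\nu_t'/|\nu_t'|)\otimes\mathsf P_t^G$. Draw $N$ independent samples from $P^{\mathcal M_{t+1}}$, with empirical law $P_N$.
3. *Train.* Let $\mathcal F_D$ consist of the indicators of the sets where the density of $P^G$ exceeds that of $P^{G'}$, for $G,G'\in\mathcal G$. Choose
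$$
\hat{\mathcal M}_{t+1}\in\arg\min_{G\in\mathcal G}\max_{f\in\mathcal F_D}\big|P^Gf-P_Nf\big|.\tag{3}
$$
4. *Propagate.* Let $\nu_{t+1}$ be the last marginal of $\nu_t'\otimes\mathsf P_t^{\hat{\mathcal M}_{t+1}}$.
5. *Assimilate.* Output the Bayesian filter $\hat Q_{t+1}$ of model (1) with the maps $\hat{\mathcal M}_1,\dots,\hat{\mathcal M}_{t+1}$.

If $\nu_t'=0$, take $\hat{\mathcal M}_{t+1}=0$. Each $\nu_t$ has finitely many possible values, so the choices in Step 1 can be fixed in advance.

Objective (3) is an adversarial loss of the kind used by the ATPF. Its target consists of unweighted simulations, and the observed data enter only in Step 5.

### 3.3 A Variant for Unbounded Horizons

Here we maintain $N$ independent free runs $X_t^i$ and use one finite set $\mathcal G\subset\mathcal L$ at all times. Let $\varphi$ be the standard Gaussian density. For $0\le i\le N$, define probability weights on $\mathcal G$ by
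$$w_{t,i}(G)\propto\prod_{j\le i}\varphi\big(X_t^j-G(X_{t-1}^j)\big).$$
The emulator has the transition density
$$
\hat k_t(x,x')=\frac1{N+1}\sum_{i=0}^N\sum_{G\in\mathcal G}w_{t,i}(G)\,\varphi\big(x'-G(x)\big).\tag{4}
$$
This is the progressive mixture of Barron (1987).

To estimate the observed field $U_t=\mathcal H_t(X_t)$, fix $\kappa\in(0,1]$ and draw $b$ uniformly from $[1/(1+\kappa),1]$. Put $Y_t^b=Y_t+\sqrt{1/b-1}\,Z$. The estimate $\hat U_t$ is the emulator's conditional mean of $U_t$ given $Y_{1:t-1}$ and $Y_t^b$.

## 4 Theoretical Properties

### 4.1 Recovering the Whole Posterior

**Assumption 1 (Regularity).** All $\mathcal M_t$ and $\mathcal H_t$ are $L$-Lipschitz, and $\mathbb E|X_t|^2\le R^2$ for $0\le t\le T$.

This gives $|\mathcal M_t(0)|\le|\mathbb EX_t|+LR$, so $\mathcal M_t\in\mathcal L$. After shifting the observations, we may take $\mathcal H_t(0)=0$.

**Assumption 2 (Mode bound at level $\lambda$).** For each $t<T$ there is a probability measure $\mu_t'$ with $\mathrm{TV}(\mu_t,\mu_t')\le\delta$ and $\mathcal N(\mu_t',\lambda)\le K$.

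We first control the accumulation of errors over time.

**Proposition 2 (Accumulation of errors).** Suppose that $\mathcal M_1,\dots,\mathcal M_T\in\mathcal L$, that $\bar\mu_t$ is learnable for each $t<T$, and that $N\ge B/\varepsilon_1^2$. Then
$$\max_{t\le T}\mathbb E\,\mathrm{TV}(\hat Q_t,Q_t)\le CT^2\varepsilon_1.$$

The next proposition shows that learning to a fine tolerance requires modes only up to a level polylogarithmic in that tolerance.

**Proposition 3 (Learnability).** Let $\varepsilon_0\in(0,1/2]$ and $\ell_0=\log(dLR/\varepsilon_0)$. Suppose Assumptions 1 and 2 hold with $\lambda\ge CL^2\ell_0^3$. Then, for some $s=s(d,p,L,\varepsilon_0)$, every $\bar\mu_t$ with $t<T$ is learnable with
$$\varepsilon_1=\delta+5\varepsilon_0,\qquad B=K\exp(CL^2\ell_0^4).$$

Taking $\varepsilon_0=c\varepsilon/T^2$ in these two propositions gives the main result.

**Theorem 1 (Upper bound on the ensemble size).** Let $\varepsilon\in(0,1/2]$ and $\ell=\log(dLRT/\varepsilon)$. Suppose Assumptions 1 and 2 hold with $\lambda=CL^2\ell^3$. If
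$$
N\ge K\exp(CL^2\ell^4),
$$
then Algorithm 1 satisfies
$$
\max_{t\le T}\mathbb E\,\mathrm{TV}(\hat Q_t,Q_t)\le\varepsilon+CT^2\delta.
$$

The expectation is over the training samples and observations from the true model. The conclusion covers all coordinates, observed or not, and all bounded test functions at once. The posterior may be multimodal and need not forget its initial condition.

Suppose each climatology is a $\sqrt V$-Lipschitz image of $\gamma_n$, with $L,V$ fixed and $n,R$ polynomial in $dT$. Then Proposition 1 gives $\log N=O(\log^4(dT/\varepsilon))$.

### 4.2 Polynomial Ensembles for All Horizons

Filters are commonly scored by time-averaged error per coordinate. For this score, the dependence on $T$ disappears.

**Assumption 3 (Bounded spread).** There are $V\ge1$, $n\ge1$ and $\delta'\in[0,1]$ such that, for every $t<T$, some $\sqrt V$-Lipschitz map $\Phi_t$ satisfies $W_2(\mu_t,\Phi_{t\#}\gamma_n)\le\delta'\sqrt d$.

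The maps $\Phi_t$ need not be known. Define the Bayes risk at observation variance $v$ by
$$
\mathsf B_T(v)=\frac1{dT}\sum_{t=1}^T\mathbb E\Big|U_t-\mathbb E\big[U_t\mid(U_j+\sqrt v\,\zeta_j)_{j\le t}\big]\Big|^2.
$$

**Theorem 2 (Time-uniform polynomial bound).** Suppose Assumptions 1 and 3 hold. Let $k\ge1$ be an integer, let $N\ge k^2(n+d+1)^k\log R$, and put $\mathcal E=CL^2(V/k+\delta'^2)$. There is a set $\mathcal G$, independent of $T$ and of the unknown maps, for which the method of Section 3.3 satisfies
$$
\frac1{dT}\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid Y_{1:t-1})\,\|\,\widehat{\mathrm{Law}}(Y_t\mid Y_{1:t-1})\big)\le\mathcal E,\tag{5}
$$
$$
\frac1{dT}\sum_{t=1}^T\mathbb E|\hat U_t-U_t|^2\le\mathsf B_T(1+\kappa)+\frac{4\mathcal E}\kappa.\tag{6}
$$

If $\mathcal H_t$ is a fixed nonzero multiple of the identity, (6) bounds the error of the full state. The inflation by $1+\kappa$ matters only near abrupt changes of the Bayes risk. Indeed, $\mathsf B_T$ is nondecreasing and $\mathsf B_T(v)\le v$, so
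$$\int_1^2\big[\mathsf B_T((1+\kappa)v)-\mathsf B_T(v)\big]\frac{dv}v\le2\kappa.$$

### 4.3 Lower Bounds

Neither of our methods uses the observations to choose its model runs. The next result shows that doing so gains little in the worst case.

**Theorem 3 (Lower bound for all black-box filters).** Let $d\ge C$ be even, let $T=1$, and let $\mathcal H_1$ select the last $d/2$ coordinates. Consider either of the following cases.

(a) $2\le K\le e^{cd}$, $\mu_0$ is uniform on a suitable set of $K$ points of norm at most $16\sqrt d$, and $N\le cK/d^2$.

(b) $C\le V\le d/2$, $\mu_0=N(0,VI)$, and $N\le c\,d^{-2}(d/V)^{cV/\log V}$.

For every black-box filter with ensemble size $N$ and output $\hat Q_1$, there is a 1-Lipschitz $\mathcal M_1$ with $|\mathcal M_1(0)|\le\sqrt d$ for which
$$\mathbb E\,\mathrm{TV}(\hat Q_1,Q_1)\ge1/3.$$
For every such filter with output $\hat U_1$, there is such an $\mathcal M_1$ for which
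$$d^{-1}\mathbb E|\hat U_1-U_1|^2\ge\mathsf B_1(1+c)+c.$$

Case (a) matches Theorem 1 up to a quasi-polynomial factor for every $K\le e^{cd}$. For large fixed $V$ and small fixed accuracy, case (b) and Theorem 2 place the exponent of $d$ between $cV/\log V$ and $CV$.

We can now drop all assumptions on the climatology. Consider the models with $S_0=0$, $\mathrm{Lip}(\mathcal M_t)\le L_0$, $|\mathcal M_t(0)|\le\sqrt d$ and $\mathrm{Lip}(\mathcal H_t)\le1$. Let $N^*(d,T,L_0)$ be the least ensemble size with which some black-box filter achieves $\mathbb E\,\mathrm{TV}(\hat Q_T,Q_T)\le1/4$ for all of them.

**Corollary 1 (Onset of the curse of dimensionality).** Fix $L_0>0$ and $\theta\in(0,1]$, and let $d\to\infty$ through even integers.

(a) If $L_0<1$, then $\log N^*=O(\log^4(dT))$, uniformly in $T$.

(b) If $L_0=1$ and $T=\lceil d^\theta\rceil$, then $\log N^*=d^{\theta+o(1)}$.

(c) If $L_0>1$ and $T=\lceil\theta\log d/(2\log L_0)\rceil$, then $\log N^*=d^{\theta+o(1)}$.

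## 5 Examples

### 5.1 Finite Spin-Up

Let $S_0$ be deterministic and $\mathrm{Lip}(\mathcal M_t)\le L_0$. Perturbing the noises changes $S_t$ by at most $\sum_{j=1}^tL_0^j|\Delta\eta_{t-j}|$. Therefore
$$
\mu_t\text{ is a }\sqrt{V_t}\text{-Lipschitz image of }\gamma_{dt},\qquad V_t=\sum_{j=1}^tL_0^{2j}.\tag{7}
$$
Suppose the model spins up in $\tau$ cycles, meaning that $W_2(\mu_t,\mu_\tau)\le\delta'\sqrt d$ for all $t\ge\tau$. Then Assumption 3 holds with $n=d\tau$ and $V=\max(1,V_\tau)$. If $\tau$ depends on $\delta'$ but not on $d$, Theorem 2 gives a polynomial ensemble at every fixed accuracy, for any $L_0$.

### 5.2 A Stochastically Forced Lorenz96 Model

Let $0<a<1$ and $v=1/(1-a^2)$. Suppose $\Psi$ is Lipschitz and preserves $N(0,vI)$. With $\mathcal M_t=a\Psi$ and $\mu_0=N(0,a^2vI)$, we have $\mu_t=\mu_0$ for all $t$. Both upper bounds then apply, with $\delta=\delta'=0$, for every Lipschitz observation operator.

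For example, let $\Psi$ be a fixed-time flow map of
$$
\dot x_i=\omega_ix_{i+1}-\omega_{i-1}x_{i-1},\qquad\omega_i=x_{i-1}\,\chi(x_{i-1}^2+x_i^2+x_{i+1}^2),
$$
with cyclic indices and a smooth compactly supported cutoff $\chi$. Where $\chi=1$, this is the Lorenz96 advection term.

The field is a sum of planar rotations, each with a speed that is constant along that rotation. It therefore preserves volume and energy, and hence $N(0,vI)$. Its Lipschitz constant does not depend on $d$.

### 5.3 A Densely Coupled Chaotic Model

Let $z:[0,1]\to[0,1]$ be the identity outside $[1/4,3/4]$. On that interval, let it be the zigzag with three full branches of slopes $3,-3,3$. Let $\mathsf F_v$ be the distribution function of $N(0,v)$. Define $\Psi$ by applying $\mathsf F_v^{-1}\circ z\circ\mathsf F_v$ to each coordinate and then applying any orthogonal matrix.

This map preserves $N(0,vI)$ and has an absolute Lipschitz constant, so the construction of Section 5.2 applies. The mean log-Jacobian of $a\Psi$ is $d(\log a+\frac12\log3)$, which is positive for $a>1/\sqrt3$. Thus the sum of the Lyapunov exponents is a positive multiple of $d$, yet a quasi-polynomial ensemble suffices over polynomial horizons.

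## 6 Conclusion and Discussion

For Lipschitz models with Gaussian noise, the mode count of the climatology determines the worst-case ensemble size up to a quasi-polynomial factor. Large dimension, many observations and chaos can all be present without forcing exponentially many model runs. Instability becomes expensive when it spreads the climatology over many modes.

The results have clear limits.

- They are information-theoretic. Trimming, training over a net and filtering in the emulator are not claimed to be computationally efficient.
- The upper bounds need nondegenerate evolution noise. They do not cover the noise-free Lorenz experiments of Gong et al. (2025).
- The lower bounds use particular climatologies. Those in Corollary 1 also use time-dependent maps and unobserved coordinates.
- We have not determined the optimal quasi-polynomial factor in Theorem 1.

It remains open whether observing every coordinate at every step removes the need for an assumption on the climatology.

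## Appendix A: Proofs

We use two standard facts about Hermite expansions. If $\Pi_{\le k}$ is the projection onto polynomials of degree at most $k$ in $L^2(\gamma_n)$, then
$$
\|f-\Pi_{\le k}f\|^2\le\frac{\|\nabla f\|^2}{k+1}.\tag{8}
$$
If $g(u)=P_sh(u):=\mathbb Eh(u+\sqrt sZ)$, then Parseval's identity gives
$$
\mathbb Eh(u+\sqrt sZ)^2=\sum_{j\ge0}\frac{s^j}{j!}|\nabla^jg(u)|^2\tag{9}
$$
whenever the left side is finite. Finiteness at one point makes $g$ smooth everywhere.

**Proof of Proposition 1.** (a) Let $E_i$ be a minimal subspace for $\mu_i$, with projection $\Pi_i$. Put $\mu=\sum_iw_i\mu_i$ and $r_i=w_i\,d\mu_i/d\mu$. The function $\sum_ir_i\Pi_if$ lies in $\sum_ir_iE_i$. Since $\sum_ir_i=1$, Jensen's inequality gives
$$
\Big\|f-\sum_ir_i\Pi_if\Big\|^2_{L^2(\mu)}\le\sum_iw_i\|f-\Pi_if\|^2_{L^2(\mu_i)}\le\frac1\lambda\int|\nabla f|^2d\mu.
$$

(b) Approximate $f\circ\Phi$ in a minimal subspace for $(\mu,V\lambda)$, and take conditional expectations given $\Phi$.

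(c) Use (8) with $k=\lfloor\lambda\rfloor$ and $\binom{n+k}k\le(n+1)^k$. ∎

### A.1 Moment Matching and Covering

Let $m\ge1$ be an integer. Call a bounded random vector $U\in\mathbb R^q$ *$m$-concentrated* if, for all smooth $f$,
$$
\mathrm{Var}f(U)\le\frac{\mathbb E|\nabla f(U)|^2}{2(m+1)}.\tag{10}
$$

**Lemma 1.** Let $U$ be $m$-concentrated, $0<b\le1$ and $Y=\sqrt b\,U+Z$. Some polynomial map $P$ of degree at most $m$ satisfies
$$\mathbb E\big|\mathbb E[U\mid Y]-P(Y)\big|^2\le q2^{-m-1}.$$

*Proof.* The vector $W=\sqrt b\,U$ also satisfies (10). Let $h(Y)$ have unit $L^2$ norm and be orthogonal to all polynomials in $Y$ of degree at most $m$. Put $g=P_1h$ and $a_j=\mathbb E|\nabla^jg(W)|^2/j!$. By (9), $\sum_ja_j=1$.

Fix $0\le k\le m$. By choosing homogeneous parts from the top degree downward, we find a polynomial $r$ of degree at most $k$ with
$$\mathbb E\nabla^j(g-r)(W)=0\qquad(0\le j\le k).$$
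Repeated application of (10) to the tensor entries gives, for $j\le k$,
$$
\frac{\mathbb E|\nabla^j(g-r)(W)|^2}{j!}\le\frac{(k+1)!}{j!\,(2m+2)^{k+1-j}}\,a_{k+1}\le2^{-(k+1-j)}a_{k+1}.
$$

The operator $P_1$ is invertible on polynomials of degree at most $k$, so $r=P_1\tilde r$ for such a polynomial $\tilde r$. Orthogonality and (9) imply
$$
\sum_ja_j\le\mathbb E(h-\tilde r)(Y)^2\le a_{k+1}+\sum_{j>k}a_j.
$$
Thus $a_0+\dots+a_k\le a_{k+1}$ for every $k\le m$. The partial sums at least double at each of these steps, so $a_0\le2^{-m-1}$.

Since $\mathbb Eh(Y)=0$ and $\mathrm{Var}\,U_i\le1$,
$$|\mathbb EU_ih(Y)|^2=|\mathrm{Cov}(U_i,g(W))|^2\le2^{-m-1}.$$
The supremum of the left side over $h$ is the squared distance from $\mathbb E[U_i\mid Y]$ to the polynomials of degree at most $m$. Summing over $i$ proves the lemma. ∎

**Lemma 2.** Let $U,U'\in\mathbb R^q$ be $m$-concentrated, with norms at most $\Lambda$, where $\Lambda\ge q+m$. Suppose their mixed moments of degree at most $2m$ differ by at most $\Delta$. Then
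$$
\mathrm{TV}(U+Z,U'+Z)^2\le4q2^{-m}+\Lambda^{Cm}\Delta.
$$

*Proof. Step 1: one polynomial approximates both denoisers.* Fix $b\in(0,1]$. Let $e_b(y)=\mathbb E[U\mid\sqrt b\,U+Z=y]$. Let $P$ minimize
$$\mathcal R(P)=\mathbb E|U-P(\sqrt b\,U+Z)|^2$$
over polynomial maps of degree at most $m$. Define $e_b',\mathcal R',P'$ in the same way for $U'$.

Write $\|\cdot\|_1$ for the sum of the absolute values of the monomial coefficients. As $P$ is an orthogonal projection of $U$, some $|u_0|\le\Lambda$ satisfies $\mathbb E|P(\sqrt b\,u_0+Z)|^2\le\Lambda^2$. Each coordinate of $P(\sqrt b\,u_0+\cdot)$ is therefore a combination of at most $(q+1)^m$ normalized Hermite polynomials, with coefficients bounded by $\Lambda$. Each of these polynomials has $\|\cdot\|_1\le m^m$, and undoing the shift costs a factor of at most $(1+\Lambda)^m$. Hence $\|P\|_1\le\Lambda^{Cm}$.

The norm $\|\cdot\|_1$ is submultiplicative, and Gaussian moments of degree at most $2m$ are at most $(2m)^m$. So $u\mapsto\mathbb E|u-P(\sqrt b\,u+Z)|^2$ is a polynomial of degree at most $2m$ with $\|\cdot\|_1\le\Lambda^{Cm}$. The same holds for $P'$. Using $\mathcal R(P)\le\mathcal R(P')$, we get
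$$
\mathcal R'(P)-\mathcal R'(P')\le|\mathcal R'(P)-\mathcal R(P)|+|\mathcal R(P')-\mathcal R'(P')|\le\Lambda^{Cm}\Delta.
$$
Together with Lemma 1, this yields
$$
\mathbb E|(e_b-P)(\sqrt b\,U+Z)|^2+\mathbb E|(e_b'-P)(\sqrt b\,U'+Z)|^2\le q2^{-m}+\Lambda^{Cm}\Delta.\tag{11}
$$

*Step 2: the two laws cannot be distinguished.* Toss a fair coin. Let $\tilde U=U$ on heads and $\tilde U=U'$ on tails. Observe $b\tilde U+\mathbf B_b$ for $0\le b\le1$, where $\mathbf B$ is an independent Brownian motion. The current value of this process is a sufficient statistic for its past.

Let $\pi_b$ be the posterior probability of heads. The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) reads
$$
d\pi_b=\pi_b(1-\pi_b)\,\langle e_b-e_b',d\bar{\mathbf B}_b\rangle.
$$
Here $\bar{\mathbf B}$ is the innovation Brownian motion, and $e_b,e_b'$ are evaluated at $\sqrt b\,\tilde U+\mathbf B_b/\sqrt b$. Pointwise,
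$$
\pi_b^2(1-\pi_b)^2|e_b-e_b'|^2\le2\pi_b|e_b-P|^2+2(1-\pi_b)|e_b'-P|^2.
$$
The expectation of the right side is the left side of (11). By Itô's isometry, $\mathrm{Var}\,\pi_1\le q2^{-m}+\Lambda^{Cm}\Delta$. Finally,
$$\mathrm{TV}(U+Z,U'+Z)=\mathbb E|2\pi_1-1|\le2\sqrt{\mathrm{Var}\,\pi_1}.\qquad∎$$

**Lemma 3.** Let $j\ge1$ be an integer and $\lambda=8j/s$. Suppose $\mathcal N(\mu,\lambda)\le K$, and put $\bar\mu=\mu*N(0,(1-s)I)$. Then $\mathcal S=\{P_sf:|f|\le1\}$ can be partitioned into at most $\exp(CjK(d+1)^{\lambda+j})$ sets of $L^2(\bar\mu)$-diameter at most $3\cdot2^{-j}$.

*Proof.* Identify $g\in L^2(\bar\mu)$ with $g(x+\sqrt{1-s}\,z)\in L^2(\mu\otimes\gamma_d)$. Let $\Pi_1$ project in $x$ onto a minimal subspace from Definition 1. Let $\Pi_2$ project in $z$ onto polynomials of degree at most $\lfloor\lambda\rfloor$.

The projection $\Pi=\Pi_1\Pi_2$ has rank at most $K(d+1)^\lambda$, and $I-\Pi\preceq(I-\Pi_1)+(I-\Pi_2)$. Therefore bounded smooth $g$ with bounded derivatives satisfy
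$$\|g\|^2\le\|\Pi g\|^2+(2/\lambda)\|\nabla g\|^2.$$
Applying this to successive derivatives gives
$$
\|g\|^2\le|\mathsf T g|^2+(2/\lambda)^j\|\nabla^jg\|^2,\qquad\mathsf Tg=\big((2/\lambda)^{i/2}\,\Pi\nabla^ig\big)_{0\le i<j}.\tag{12}
$$
The linear map $\mathsf T$ takes values in a space of dimension $D\le K(d+1)^{\lambda+j}$.

For $g\in\mathcal S$, (9) gives $|\nabla^ig|^2\le i!\,s^{-i}$. Thus $(2/\lambda)^i\|\nabla^ig\|^2\le4^{-i}$ for $i\le j$, and $|\mathsf Tg|\le2$. Partition the ball of radius 2 into at most $(1+2^{j+3})^D$ sets of diameter at most $2^{-j}$. If $\mathsf Tg$ and $\mathsf Tg'$ lie in the same set, (12) gives $\|g-g'\|\le3\cdot2^{-j}$. ∎

### A.2 Proofs for Theorem 1

**Proof of Proposition 3.** Set
$$
q=d+p,\quad m=\lceil\log_2(q/\varepsilon_0^2)\rceil,\quad s=\frac1{6L^2(m+1)},\quad R'=\frac R{\sqrt{\varepsilon_0}},\quad\Lambda=6LR'+q+m.
$$
Both $m$ and $\log\Lambda$ are $O(\ell_0)$. Let $\mathrm{pr}$ be the projection onto the ball of radius $R'$, and define
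$$
F^G(x)=\big(\mathcal H_t(\mathrm{pr}\,x),\;G(\mathrm{pr}\,x)/\sqrt{1-s}\big).
$$
For $G\in\mathcal L$, this map is $\sqrt3L$-Lipschitz and bounded by $\Lambda$. By the Gaussian Poincaré inequality, $U_a^G=F^G(a+\sqrt s\,\eta'')$ is $m$-concentrated for every $a$.

Rescale the second block of (2) by $(1-s)^{-1/2}$. The result has the form $U_a^G+Z$ unless $|a+\sqrt s\,\eta''|>R'$. For $a\sim\bar\mu_t$, this exception has probability $\mathbb P(|X_t|>R')\le\varepsilon_0$. With $\bar\mu_t'=\mu_t'*N(0,(1-s)I)$, it follows that
$$
D_{t,\bar\mu_t}(G,G')\le2\varepsilon_0+\delta+\int\mathrm{TV}(U_a^G+Z,U_a^{G'}+Z)\,\bar\mu_t'(da).\tag{13}
$$

There are at most $\Lambda^{2m}$ mixed moments of $U_a^G$ of degree at most $2m$. As a function of $a$, each belongs to $\Lambda^{2m}\mathcal S$. Classify $G$ by the cells of Lemma 3, applied to $\mu_t'$, that contain these normalized moment functions. For $G,G'$ in one class, the largest moment difference $\Delta(a)$ satisfies
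$$\int\Delta\,d\bar\mu_t'\le3\Lambda^{4m}2^{-j}.$$

Choose $j=O(\ell_0^2)$ so that $3\Lambda^{(C+4)m}2^{-j}\le\varepsilon_0^2$, with $C$ from Lemma 2. Then $8j/s=O(L^2\ell_0^3)$, so Assumption 2 supplies the hypothesis of Lemma 3. By Lemma 2 and Jensen's inequality, the integral in (13) is at most $\sqrt5\,\varepsilon_0$.

One representative from each class therefore forms a $(\delta+5\varepsilon_0)$-net. Its log-cardinality is at most
$$\Lambda^{2m}\,CjK(d+1)^{8j/s+j}\le K\exp(CL^2\ell_0^4).\qquad∎$$

**Proof of Proposition 2.** *Step 1: training error.* Condition on the earlier training steps. Write $P=P^{\mathcal M_{t+1}}$, $\hat P=P^{\hat{\mathcal M}_{t+1}}$ and $\Xi=\max_{f\in\mathcal F_D}|Pf-P_Nf|$.

The critics realize the total variation distance between any two candidates. Hence (3) gives $\mathrm{TV}(\hat P,P^G)\le2\,\mathrm{TV}(P^G,P)+2\Xi$ for every $G\in\mathcal G$, and so
$$\mathrm{TV}(\hat P,P)\le3\min_{G\in\mathcal G}\mathrm{TV}(P^G,P)+2\Xi.$$
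Hoeffding's inequality gives $\mathbb E\,\Xi\le C\sqrt{B/N}\le C\varepsilon_1$. Multiplying by $|\nu_t'|$, we obtain
$$
\mathbb Ee_t\le C\varepsilon_1,\qquad e_t:=D_{t,\nu_t'}(\mathcal M_{t+1},\hat{\mathcal M}_{t+1}).
$$
This bound does not depend on earlier errors.

*Step 2: trimmed mass.* Let $x_t$ be the mass of $(\nu_t-\bar\mu_t)_+$, so that $x_0=0$. Let $\mathsf A$ and $\hat{\mathsf A}$ be the true and learned kernels from $A_t$ to $A_{t+1}$. Then
$$
\nu_{t+1}-\bar\mu_{t+1}=\nu_t'(\hat{\mathsf A}-\mathsf A)+(\nu_t'-\bar\mu_t)\mathsf A.
$$
Since $\nu_t'\le\nu_t$, we get $x_{t+1}\le e_t+x_t$, and hence $x_t\le\sum_{i<t}e_i$.

The measure $\nu_t\wedge\bar\mu_t$ is learnable, lies below $\nu_t$, and has mass $|\nu_t|-x_t$. The trimming rule therefore ensures
$$|\nu_t|-|\nu_t'|\le x_t+\varepsilon_1.$$

*Step 3: coupling.* Fix the training outcome. Start the true and learned chains from the same $A_0$, and couple their transitions maximally while they agree. Before transition $t$, mark the learned chain with probability $1-d\nu_t'/d\nu_t$, evaluated at its current state.

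By induction, the law of that state, restricted to the event of no mark up to and including time $t$, is $\nu_t'$. So the first mark occurs at $t$ with probability $|\nu_t|-|\nu_t'|$. A first disagreement at transition $t$, with no mark so far, has probability at most $e_t$.

The two laws of $(A_{0:T},Y_{0:T-1})$ are therefore within total variation distance
$$
\sum_{t<T}(e_t+x_t+\varepsilon_1)\le T\sum_{t<T}e_t+T\varepsilon_1.\tag{14}
$$

In both models, $(X_t,Y_t)$ is generated from $A_t$ by the same kernel, conditionally independently of $Y_{1:t-1}$. Thus (14) also bounds the distance between the two laws of $(X_t,Y_{1:t})$. For any joint laws $J,\hat J$ of a pair $(X,Y)$,
$$
\mathbb E_J\mathrm{TV}(J_{X|Y},\hat J_{X|Y})=\mathrm{TV}(J,J_Y\otimes\hat J_{X|Y})\le2\,\mathrm{TV}(J,\hat J).
$$
Taking expectations in (14) finishes the proof. ∎

### A.3 Proof of Theorem 2

*Step 1: a universal candidate set.* Let $n'=n+d$. Consider all pairs $(\Phi,G)$ in which $G\in\mathcal L$ and $\Phi:\mathbb R^{n'}\to\mathbb R^d$ is $\sqrt{2V}$-Lipschitz with $\|\Phi\|\le2R$. Norms of maps are taken in $L^2(\gamma_{n'})$.

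The map $F=(L\Phi,G\circ\Phi)$ takes values in $\mathbb R^{2d}$, is $2L\sqrt V$-Lipschitz, and has $\|F\|\le6LR$. By (8),
$$
\|F-\Pi_{\le k}F\|\le a:=\sqrt{8L^2Vd/(k+1)}.
$$
The truncations lie in a ball of radius $6LR$ and dimension at most $2d(n'+1)^k$. Partition this ball into cells of diameter at most $a$. Choose one pair $(\Phi',G')$ for each occupied cell, and let $\mathcal G$ collect the maps $G'$. The volume bound gives
$$\log|\mathcal G|\le Cdk(n'+1)^k\log R.$$
Two pairs in one cell satisfy $\|F-F'\|\le3a$, so
$$
\|G\circ\Phi-G'\circ\Phi\|\le\|G\circ\Phi-G'\circ\Phi'\|+L\|\Phi-\Phi'\|\le6a.
$$

Apply this with $G=\mathcal M_t$ and $\Phi(\xi,\eta)=\Phi_{t-1}(\xi)+\eta$. The law of $\Phi$ is within $W_2$-distance $\delta'\sqrt d\le R$ of that of $X_{t-1}$, so $\|\Phi\|\le2R$. Since $G-G'$ is $2L$-Lipschitz,
$$
\min_{G'\in\mathcal G}\mathbb E|(\mathcal M_t-G')(X_{t-1})|^2\le(6a+2L\delta'\sqrt d)^2.\tag{15}
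$$

*Step 2: relative entropy.* Let $k_t(x,x')=\varphi(x'-\mathcal M_t(x))$, and introduce an $(N+1)$st free run for the analysis. By convexity of KL and telescoping of the Bayesian predictive densities in (4),
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(k_t(X_{t-1},\cdot)\,\|\,\hat k_t(X_{t-1},\cdot)\big)
&\le\frac1{N+1}\,\mathbb E\log\frac{\prod_{i\le N+1}k_t(X_{t-1}^i,X_t^i)}{|\mathcal G|^{-1}\sum_G\prod_{i\le N+1}\varphi(X_t^i-G(X_{t-1}^i))}\\
&\le\frac12\min_{G\in\mathcal G}\mathbb E|(\mathcal M_t-G)(X_{t-1})|^2+\frac{\log|\mathcal G|}{N+1}.
\end{aligned}
$$
By (15) and the choice of $N$, this is at most $d\mathcal E$.

The chain rule bounds the expected KL divergence between the two laws of $X_{0:T}$ by $dT\mathcal E$. Passing to $Y_{1:T}$ cannot increase it. A second application of the chain rule gives (5).

*Step 3: squared error.* We use the mismatched estimation identity of Verdú (2010). Let $\nu,\hat\nu$ have finite second moments. Let $m_b,\hat m_b$ be the corresponding posterior means of $U$ given $U+Z/\sqrt b$. Then
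$$
\mathrm{KL}(\nu*\gamma_p\,\|\,\hat\nu*\gamma_p)=\frac12\int_0^1\mathbb E_\nu|m_b-\hat m_b|^2\,db.
$$
Apply this to the true and emulated laws of $U_t$ given $Y_{1:t-1}$. Their second moments are finite, because the maps are Lipschitz and the likelihoods are bounded and positive.

Our random $b$ has density at most $2/\kappa$. Hence $\mathbb E|m_b-\hat m_b|^2$ is at most $4/\kappa$ times the $t$-th summand in (5). By orthogonality,
$$\mathbb E|\hat U_t-U_t|^2=\mathbb E|m_b-U_t|^2+\mathbb E|m_b-\hat m_b|^2.$$
Observations with variance $1+\kappa$ can be generated by adding noise to $(Y_{1:t-1},Y_t^b)$. So the first term is at most the $t$-th summand defining $\mathsf B_T(1+\kappa)$. Summing over $t$ gives (6). ∎

### A.4 Proofs of the Lower Bounds

Let $p=d/2$. We use random models
$$
\mathcal M_1(x)=(0,\Psi(x)),\qquad\Psi(x)=\alpha\,\mathbf G\phi(x).
$$
Here $\mathbf G$ is a matrix with $p$ rows and independent standard Gaussian entries, $\phi$ is a fixed feature map with $|\phi|\equiv1$, and $\alpha\in(0,1/2]$. The observed block is $U=\Psi(X_0)+\eta$, and the observation is $Y=U+\zeta$.

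The next lemma compares a planted model with a null model, as is done for matrix queries by Simchowitz et al. (2018).

**Lemma 4.** Suppose $\mathbb E\,\phi(X_0)\phi(X_0)^\top\preceq I/D$. Any estimate $\hat U$ based on $Y$ and $N\le D$ adaptive model runs satisfies, for all $r>0$,
$$
\mathbb P(|\hat U-U|^2\le rp)\le\mathbb P(r_0\chi_p^2\le rp)+6p\sqrt{N/D},\qquad r_0=\frac{1+\alpha^2}{2+\alpha^2}.
$$

*Proof.* By Gram–Schmidt orthogonalization and padding, we may let the algorithm choose exactly $N$ orthonormal vectors $e_i$ adaptively and receive $z_i=\mathbf Ge_i$. Put
$$
z_*=\mathbf G\phi(X_0),\qquad c_i=\langle e_i,\phi(X_0)\rangle,\qquad\beta=\sum_ic_i^2,\qquad w=\sum_ic_iz_i.
$$

In the null model $\mathbb P_0$, replace $z_*$ by an independent standard Gaussian vector and keep $U=\alpha z_*+\eta$. Given $Y$, $\mathbf G$ and the algorithm's randomness, $U$ is then Gaussian with covariance $r_0I$. A ball has the largest Gaussian mass when it is centred at the mean. Hence
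$$\mathbb P_0(|\hat U-U|^2\le rp)\le\mathbb P(r_0\chi_p^2\le rp).$$

Under $\mathbb P_0$, the $z_i$ are standard Gaussian, and $X_0$ is independent of $z_*$ and all queries and answers. Therefore
$$
\mathbb E_0\beta\le\frac ND,\qquad\mathbb E_0\,\beta|z_*|^2\le\frac{pN}D,\qquad\mathbb E_0|w|^2\le\frac{pN}D.\tag{16}
$$

Now fix $X_0,\eta,\zeta$ and the algorithm's randomness. Each $e_i$ is then a function of $z_*,z_1,\dots,z_{i-1}$. In either model, the density of $(z_*,z_1,\dots,z_N)$ is a product of Gaussian conditional densities. It therefore equals the joint Gaussian density for the realized directions held fixed. On $\{\beta<1\}$, the likelihood ratio is thus
$$
\frac{d\mathbb P}{d\mathbb P_0}=(1-\beta)^{-p/2}\exp\Big(\frac{|z_*|^2}2-\frac{|z_*-w|^2}{2(1-\beta)}\Big).
$$
For $\beta\le1/2$, its logarithm is at least $-(\beta|z_*|^2+2|z_*||w|+|w|^2)$.

Using $1-e^{-x}\le x$, the total variation distance between the two laws of these variables is at most
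$$
\mathbb P_0(\beta>1/2)+\mathbb E_0\big[\beta|z_*|^2+2|z_*||w|+|w|^2\big].
$$
By (16) and Cauchy–Schwarz, this is at most $6p\sqrt{N/D}$. These variables determine $U$ and $\hat U$, which proves the lemma. ∎

**Proof of Theorem 3.** Let $c_1\in(0,1/4]$ be a small constant, to be chosen after $\alpha$. Call $\mathbf G$ *good* if $\Psi$ is 1-Lipschitz, $|\Psi(0)|\le\sqrt d$, and the mutual information satisfies
$$
I(X_0;\Psi(X_0)+Z)\le c_1p.\tag{17}
$$
By Markov's inequality, the bound on $|\Psi(0)|$ fails with probability at most $1/4$. In each case below, we construct $\phi$ so that the other two conditions hold with probability at least $3/4$, for an absolute $\alpha$ independent of $c_1$.

We use the following bound. If $W$ is any auxiliary variable with $(W,X_0)$ independent of $Z$, then for any function $f$,
$$
I(X_0;\Psi(X_0)+Z)\le I(X_0;W)+\tfrac12\mathbb E|\Psi(X_0)-f(W)|^2.\tag{18}
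$$
It follows from the chain rule, by comparing the conditional output law with $N(f(W),I)$.

*Construction for (a).* By a volume argument, the ball of radius $16\sqrt d$ contains $K$ points $x_i$ at mutual distances at least $8\sqrt d$. For $x$ with nearest point $x_i$, set
$$
\phi(x)=\sin\vartheta\;\mathbf e_i+\cos\vartheta\;\mathbf e_0\in\mathbb R^{K+1},\qquad\vartheta=\frac\pi2\min\Big\{1,\Big(2-\frac{|x-x_i|}{2\sqrt d}\Big)_+\Big\}.
$$
Then $\phi(X_0)=\phi(S_0)$ unless $|\eta_0|>2\sqrt d$, an event of probability at most $e^{-d/2}$. So Lemma 4 applies with $D=K/2$.

With probability at least $1-(K+1)e^{-p/2}\ge3/4$, all columns of $\mathbf G$ have norm at most $2\sqrt p$. On this event, $\mathrm{Lip}(\Psi)\le C\alpha\le1$. Also, (18) with $W=S_0$ and $f=\Psi$ bounds the information by $\log K+C\le c_1p$.

*Construction for (b).* We use only that the first $p$ coordinates of $X_0$ are independent $N(0,V')$ variables, for some $V'\ge V$. Set
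$$
n=\lfloor c_1p/\log V\rfloor,\qquad k=\lfloor nV/p\rfloor.
$$
For large $V\le p$, we have $cV/\log V\le k\le n$ and $n\log(2k)\le p$.

For $i\le n$, put $\xi_i=x_i/\sqrt{V'}$ and $\vartheta_i=2\pi\mathsf F_1(\xi_i)$, where $\mathsf F_1$ is the standard normal distribution function. At $x=X_0$, these angles are independent and uniform.

Let $\Omega$ contain one vector from each pair $\pm\omega$, where $\omega\in\{0,\pm1\}^n$ has exactly $k$ nonzero entries. Define
$$
\phi=|\Omega|^{-1/2}\big(\cos\langle\omega,\vartheta\rangle,\;\sin\langle\omega,\vartheta\rangle\big)_{\omega\in\Omega}.
$$
By orthogonality of characters, Lemma 4 applies with
$$
D=2|\Omega|=2^k\binom nk\ge(2n/k)^k\ge(d/V)^k.
$$

For unit vectors $h,h'\in\mathbb R^n$, the directional derivatives in $\vartheta$ satisfy $|\partial_h\phi|=\sqrt{k/n}$ and
$$
|\partial_h\phi(\vartheta)-\partial_{h'}\phi(\vartheta')|\le\sqrt{k/n}\,\big(|h-h'|+k|\vartheta-\vartheta'|_\infty\big).
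$$
So, for $0<u\le1$, the set $\mathcal T$ of these derivatives has a $u\sqrt{k/n}$-net of size at most $(Ck/u^2)^n$. Dudley's entropy integral bounds its Gaussian width by $w(\mathcal T)\le C\sqrt{k\log(2k)}$. Chevet's inequality (Vershynin, 2018, Chapter 8) then gives
$$
\mathbb E\sup_{z\in\mathcal T}|\mathbf Gz|\le C\Big(\sqrt p\,\sup_{z\in\mathcal T}|z|+w(\mathcal T)\Big)\le C\sqrt{kp/n}\le C\sqrt V.
$$

For small absolute $\alpha$, Markov's inequality shows that $\Psi$ is $\sqrt V$-Lipschitz in $\xi$ with probability at least $3/4$. It is then 1-Lipschitz in $x$. Apply (18) with $W=\xi+Z'/\sqrt V$, where $Z'$ is an independent standard Gaussian, and with $f$ equal to $\Psi$ as a function of $\xi$. This bounds the information by
$$\tfrac n2\log(1+V)+\tfrac n2\le n\log V\le c_1p.$$

*The Bayesian filter succeeds.* Fix $1/2<r_1<r_2<r_0$. Choose $\iota\in(0,1/20]$ with $(1-2\iota)r_2>r_1$.

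Let $\mathbf G$ be good, and let $\mathrm{mmse}(b)$ be the Bayes risk for $\Psi(X_0)$ at noise variance $1/b$. The information in (17) equals $\frac12\int_0^1\mathrm{mmse}(b)\,db$ (Guo et al., 2005). Since $\mathrm{mmse}$ is nonincreasing, $\mathrm{mmse}(b)\le6c_1p$ for $b\ge1/3$.

Suppose the observation variance is $1+\kappa\le2$. Put $\bar\Psi=\mathbb E[\Psi(X_0)\mid Y]$ and $U^*=(Y+\bar\Psi)/2$. Then
$$
U^*-U=\tfrac12\big(\bar\Psi-\Psi(X_0)\big)+\tfrac12\big(\sqrt{1+\kappa}\,\zeta-\eta\big).
$$
The first term has mean square at most $3c_1p/2$. The second is Gaussian with covariance $(2+\kappa)I/4$. For small $c_1,\kappa$ and large $d$, it follows that
$$
d\,\mathsf B_1(1+\kappa)\le r_1p,\qquad\mathbb P(|U^*-U|^2\le r_1p)\ge1-\iota,\tag{19}
$$
where the second statement is at unit observation variance.

*The black-box filter fails.* For $N\le cD/d^2$ and large $d$, Lemma 4 gives $\mathbb P(|\hat U-U|^2\le r_2p)\le\iota$. Good matrices have probability at least $1/2$, so some good $\mathbf G$ satisfies
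$$
\mathbb P(|\hat U-U|^2\le r_2p\mid\mathbf G)\le2\iota.\tag{20}
$$
For this model, $\mathbb E|\hat U-U|^2\ge(1-2\iota)r_2p$. Together with (19), this proves the claim about squared error.

Now suppose the filter outputs $\hat Q_1$. Among balls of radius $\sqrt{r_2p}$ with rational centres in the observed block, choose the first whose $\hat Q_1$-mass is within $\iota$ of the supremum. Let $\hat U$ be its centre, and take $\mathbf G$ as in (20).

One of the competing balls contains the ball of radius $\sqrt{r_1p}$ about $U^*$. Hence
$$
Q_1(|U-\hat U|^2\le r_2p)\ge Q_1(|U-U^*|^2\le r_1p)-\iota-2\,\mathrm{TV}(\hat Q_1,Q_1).
$$
Taking expectations and using (19) and (20) gives $\mathbb E\,\mathrm{TV}(\hat Q_1,Q_1)\ge1/2-2\iota\ge1/3$. ∎

**Proof of Corollary 1.** Assumption 1 holds with $L=\max(1,L_0)$ and $R=2\sqrt d\sum_{j=0}^TL_0^j$. By (7) and Proposition 1, Assumption 2 holds with $\delta=0$ and $\log K\le V_T\lambda\log(dT+1)$.

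In all three cases, $\log R=O(\log(dT))$. Theorem 1 therefore gives
$$\log N^*=O\big((1+V_T)\log^4(dT)\big).$$
We have $V_T=O(1)$ in (a), and $V_T=O(d^\theta)$ in (b) and (c). This proves the upper bounds.

For the lower bounds, write $x=(u,v)\in\mathbb R^p\times\mathbb R^p$ and observe $v$. Set $\mathcal M_t(u,v)=(L_0u,0)$ for $t<T$. At time $T-1$, the first block has independent centred Gaussian coordinates with variance
$$V'=\sum_{j<T}L_0^{2j}\ge d^\theta/L_0^2.$$

For $\mathcal M_T$, use construction (b) with $V=\min(d^\theta/L_0^2,\,d/2)$. That map depends only on the first block. The earlier observations are independent of this block and of the final noises, so they act only as private randomness. The proof of Theorem 3 now gives
$$\log N^*\ge cV/\log V-C\log d=d^{\theta+o(1)}.\qquad∎$$
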